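# Strong convergence of splitting algorithms by multi-inertial extrapolation alone

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A multi-inertial splitting algorithm applies one splitting operator to an extrapolation of the latest iterates. We show that the extrapolation alone can force strong convergence in Hilbert spaces, with a constant step size and without a fixed anchor, relaxation or additional projections. For every solvable convex problem $\min(f+g)$ with $L$-Lipschitz $\nabla f$, the forward-backward algorithm with step size $\alpha\le 1/L$ and four suitable inertial terms converges strongly, and its objective gap is $o(n^{-2})$. The same holds for the forward-backward-forward algorithm when $f$ is quadratic and $\alpha<1/L$. For every solvable monotone inclusion with an $L$-Lipschitz single-valued part, the forward-backward-forward algorithm with $\alpha<1/L$ can be made strongly convergent if the number of inertial terms tends to infinity, however slowly. Our coefficients are bounded, may be negative, and do not depend on the problem. Whether a bounded number of terms suffices for all monotone inclusions is left open.

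2020 *Mathematics Subject Classification.* 47H05, 47J25, 65K15, 90C25.

*Key words and phrases.* Inclusion problem, forward-backward-forward algorithm, multi-inertial extrapolation, strong convergence.

## 1. INTRODUCTION

Throughout, $\mathcal H$ is a real Hilbert space, $\mathcal F:\mathcal H\to\mathcal H$ is monotone and $L$-Lipschitz, and $\mathcal G:\mathcal H\to2^{\mathcal H}$ is maximally monotone. We study the inclusion
$$0\in\mathcal Fu^*+\mathcal Gu^*,\tag{1.1}$$
whose solution set $\Omega$ is assumed nonempty. Its main special case is
$$\min_{u\in\mathcal H}\{f(u)+g(u)\},\tag{1.2}$$
where $f$ is convex with $L$-Lipschitz gradient $\mathcal F=\nabla f$, and $g$ is proper, convex and lower semicontinuous with $\mathcal G=\partial g$.

The forward-backward algorithm [7, 20] with step size $\alpha>0$ iterates the operator
$$z\mapsto w(z):=(I+\alpha\mathcal G)^{-1}(z-\alpha\mathcal Fz).\tag{1.3}$$
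Tseng's forward-backward-forward algorithm [24], which solves (1.1) whenever $\alpha<1/L$, iterates
$$z\mapsto w(z)-\alpha\big(\mathcal Fw(z)-\mathcal Fz\big).\tag{1.4}$$

Inertial methods go back to Polyak [22] and Nesterov [18], and to Alvarez and Attouch [1] for monotone operators. If $T$ is one of the operators above, the scheme with $b_n$ inertial terms at step $n$ is
$$z_n=u_n+\sum_{i=1}^{b_n}\theta_{i,n}(u_{n-i+1}-u_{n-i}),\qquad u_{n+1}=Tz_n.\tag{1.5}$$
Multi-step schemes were studied by Liang [17], Combettes and Glaudin [11], and Dong et al. [12]. Inkrong and Cholamjiak [15] combined (1.5) with Tseng's operator and a self-adaptive step size. They proved weak convergence for a fixed number of nonnegative summable coefficient sequences.

Weak convergence is the usual conclusion for inertial methods; see also [2]. For (1.2), the variant of FISTA [8] due to Chambolle and Dossal [10] converges weakly, and Attouch and Peypouquet [6] showed that its objective gap is $o(n^{-2})$. Strong convergence is known under extra assumptions, such as evenness of the objective or a solution set with nonempty interior [4]. Güler [13] showed that, in general, even the proximal point algorithm need not converge strongly.

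The standard remedies leave the class (1.5). They add a fixed anchor [14, 25], projections onto half-spaces [23], or a Tikhonov term [5]. Kim's method [16] adds a correction term to the inertia and is equivalent to an anchored iteration [19]. With relaxation or vanishing step sizes, one could also carry the initial point along almost unchanged. None of this is available in (1.5). Every new point is a value of $T$, and for linear $T$ and bounded $b_n$ the iterates eventually lie in the range of every power of $T$.

It is therefore natural to ask whether any coefficients make (1.5) strongly convergent on all problems. We prove that four inertial terms suffice for the forward-backward algorithm on (1.2), with no loss of the rate $o(n^{-2})$. For the forward-backward-forward algorithm on (1.1), any $b_n\to\infty$ suffices. To our knowledge, no such result was available for (1.5), even for the proximal point algorithm.

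The idea is to apply $T$ at two nearby points. Their midpoint carries the main iteration. Their difference, once magnified, determines a point that plays the part of Halpern's anchor. This point drifts at every application of $T$, but we show that the drift is harmless when the main iteration moves much faster. Nesterov's momentum supplies this difference in speed for (1.2), and averaging over a growing window supplies it for (1.1).

Section 2 collects the tools. Section 3 gives the algorithm and the proofs. Section 4 treats regularized least squares, the model used for image recovery in [15].

## 2. PRELIMINARIES

The operator $\mathcal F+\mathcal G$ is maximally monotone, so $\Omega$ is closed and convex [7]. We write $P_\Omega$ for the projection onto $\Omega$, $\rightharpoonup$ for weak convergence, and $\mathcal A=\alpha(\mathcal F+\mathcal G)$.

**Lemma 2.1.** [24] *Let $T$ be the operator (1.4), with $\mu:=\alpha L<1$, and let $w=w(z)$. Then $z-Tz\in\mathcal Aw$, $\|Tz-w\|\le\mu\|z-w\|$, and for all $p\in\mathcal H$,*
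$$\|Tz-p\|^2\le\|z-p\|^2-2\langle z-Tz,w-p\rangle-(1-\mu^2)\|z-w\|^2.\tag{2.1}$$

Let $\Phi$ be proper, convex and lower semicontinuous. We call $T:\mathcal H\to\mathcal H$ a *descent operator for $\Phi$* if $\operatorname{Fix}T=\operatorname{argmin}\Phi\neq\emptyset$ and, with $Q=I-T$, for all $z,p\in\mathcal H$,
$$\langle Qz-Qp,z-p\rangle\ge\tfrac34\|Qz-Qp\|^2,\tag{2.2}$$
$$\Phi(Tz)\le\Phi(p)+\langle Qz,z-p\rangle-\tfrac12\|Qz\|^2.\tag{2.3}$$

**Lemma 2.2.** *For problem (1.2) and $0<\alpha\le1/L$, the operator (1.3) is a descent operator for $\alpha(f+g)$.*

Indeed, (1.3) is then a composition of two firmly nonexpansive maps. It is thus $\frac23$-averaged [7], which is (2.2). Inequality (2.3) is [8, Lemma 2.3].

**Lemma 2.3.** [25] *Let $e_j\ge0$ satisfy $e_{j+1}\le(1-t_j)e_j+t_j\sigma_j+\pi_j$, where $t_j\in[0,1]$, $\sum t_j=\infty$, $\sigma_j\to0$, $\pi_j\ge0$ and $\sum\pi_j<\infty$. Then $e_j\to0$.*

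## 3. ALGORITHM AND CONVERGENCE RESULTS

Tseng's operator need not be nonexpansive. Our first lemma builds from it a map that nearly satisfies (2.2). It follows the ideas of regularized extragradient steps [3] and of averaging points of a monotone graph [9].

Let $T$ be (1.4). For an integer $\ell\ge1$ and $z\in\mathcal H$, put $y^0=z$ and
$$\zeta^i=\big(1-\tfrac1\ell\big)y^{i-1}+\tfrac1\ell z,\qquad y^i=T\zeta^i\quad(1\le i\le\ell^2),\qquad T^{[\ell]}z=y^{\ell^2}.$$
Write $w^i=w(\zeta^i)$ and $q^i=\zeta^i-y^i\in\mathcal Aw^i$. Set
$$\omega_i=\big(1-\tfrac1\ell\big)^{\ell^2-i},\qquad\Lambda=\sum_{i=1}^{\ell^2}\omega_i\in[\ell/2,\ell],\qquad\bar w=\frac1\Lambda\sum_i\omega_iw^i.$$
Since $z-y^i=(1-\frac1\ell)(z-y^{i-1})+q^i$, we have $h:=z-T^{[\ell]}z=\sum_i\omega_iq^i$.

**Lemma 3.1.** *There are $\ell_0$ and $C$, depending only on $\mu=\alpha L<1$, such that the following hold for $\ell\ge\ell_0$.*

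*(i) $\|\bar w-z\|\le2\|h\|$, and for all $p\in\mathcal H$,*
$$\sum_i\omega_i\langle q^i,w^i-p\rangle\le\langle h,z-p\rangle-\tfrac34\|h\|^2.$$

*(ii) If $h'=z'-T^{[\ell]}z'$, then*
$$\langle h-h',z-z'\rangle\ge\tfrac34\|h-h'\|^2-\tfrac C\ell\big(\|h\|^2+\|h'\|^2\big).$$

*(iii) If $x^*\in\Omega$, then $\|y^i-x^*\|\le\|z-x^*\|$ and $\|w^i-x^*\|\le C\|z-x^*\|$ for all $i$.*

*Proof.* Put $\tau=1/\ell$, $c=(1-\mu^2)/2$ and $y=T^{[\ell]}z$. Let $\hat p=(I+\ell\mathcal A)^{-1}z$, $\hat q=\tau(z-\hat p)\in\mathcal A\hat p$ and $\rho=\|z-\hat p\|$. Expanding the square gives
$$\|\zeta^i-\hat p\|^2\le(1-\tau)^2\|y^{i-1}-\hat p\|^2+2\langle\hat q,\zeta^i-\hat p\rangle.$$
By (2.1) and Young's inequality,
$$\|y^i-\hat p\|^2+2\langle q^i-\hat q,w^i-\hat p\rangle+c\|\zeta^i-w^i\|^2\le(1-\tau)^2\|y^{i-1}-\hat p\|^2+\tau^2\rho^2/c.$$
Multiply by $\omega_i$, sum over $i$, and use $(1-\tau)^{\ell^2}\le\tau$. This yields
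$$(1-\tau)\|y-\hat p\|^2+\sum_i\omega_i\Big(\tau\|y^i-\hat p\|^2+2\langle q^i-\hat q,w^i-\hat p\rangle+c\|\zeta^i-w^i\|^2\Big)\le C\tau\rho^2.$$
Every term on the left is nonnegative, and $\|w^i-y^i\|\le\|\zeta^i-w^i\|$. For $\ell\ge2$, it follows that $y-\hat p$, $\bar w-\hat p$ and
$$h-\Lambda\hat q=\hat p-y+(1-\tau)^{\ell^2}(z-\hat p)$$
have norm at most $C\sqrt\tau\rho$. In particular, $\rho\le2\|h\|$ for large $\ell$. Set
$$\delta:=\sum_i\omega_i\langle q^i,w^i-\bar w\rangle=\sum_i\omega_i\langle q^i-\hat q,w^i-\hat p\rangle+\langle h-\Lambda\hat q,\hat p-\bar w\rangle.$$
We have shown that
$$\delta\le C\tau\|h\|^2,\qquad\|\bar w-y\|^2\le C\tau\|h\|^2.$$

Part (i) follows, because $\bar w-z=(\bar w-y)-h$ and
$$\sum_i\omega_i\langle q^i,w^i-p\rangle=\langle h,z-p\rangle+\delta+\langle h,\bar w-y\rangle-\|h\|^2.$$

For (ii), primes denote the quantities generated from $z'$. Summing $\omega_i\omega_j\langle q^i-q'^j,w^i-w'^j\rangle\ge0$ over $i$ and $j$ gives $\langle h-h',\bar w-\bar w'\rangle\ge-\delta-\delta'$. Hence
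$$\langle h-h',z-z'\rangle\ge\tfrac34\|h-h'\|^2-\delta-\delta'-\|(y-\bar w)-(y'-\bar w')\|^2.$$

Part (iii) follows by induction from (2.1) with $p=x^*$. □

The algorithm runs in rounds $k=1,2,\dots$. We group the rounds into the dyadic intervals $I_j=\{2^j,\dots,2^{j+1}-1\}$, $j\ge0$, and cut each $I_j$ into *blocks* of consecutive rounds. Let $\ell_k$ be the length of the block containing $k$. We use two settings.

**(I)** $T$ is a descent operator for $\Phi$, and $\Omega=\operatorname{argmin}\Phi$. Take
$$T_k=T,\qquad\ell_k=1,\qquad M_k=1+k/24,\qquad s_j=1/(j+1).$$

**(II)** $T$ is (1.4) with $\alpha<1/L$. The blocks in $I_j$ have length $\lambda_j$, where $\lambda_j\le2^j$ is a nondecreasing unbounded sequence of powers of two. Take $T_k=T^{[\ell_k]}$ and $M_k=1$. Choose $s_j\in\{0,1\}$ with $\sum s_j=\infty$ and $\sum s_j\lambda_j^{-1/3}<\infty$.

In both settings, put
$$\varepsilon_k=(\ell_kM_k)^{-1/3},\qquad\eta_k=\varepsilon_k^2,\qquad\gamma_k=s_j2^{-j}\quad(k\in I_j).$$
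Then $\varepsilon_k$ is constant on blocks and decreases to $0$, and $M_k\le2M_{2^j}$ for $k<2^{j+1}$. Moreover,
$$\sum_js_j=\infty,\qquad\sum_k\varepsilon_k\gamma_k<\infty,\qquad\sum_kM_k\gamma_k^2<\infty,\qquad M_k\gamma_k\to0.\tag{3.1}$$

**Algorithm 3.1.** *Two-point multi-inertial algorithm*

**Initialization.** Choose $u_1\in\mathcal H$, and set $x_1=\xi_1=a_1=u_1$ and $k=1$.

**Step 1.** Compute
$$v_k=x_k+\frac{\xi_k-x_k}{M_k},\qquad z_k^\pm=v_k\pm\eta_k(v_k-a_k),\qquad y_k^\pm=T_kz_k^\pm.$$

**Step 2.** Compute
$$x_{k+1}=\frac{y_k^++y_k^-}2,\qquad\tilde a_k=x_{k+1}-\frac{y_k^+-y_k^-}{2\eta_k}.$$
If $k$ ends a block, let $a_{k+1}$ be the mean of the $\tilde a_l$ over that block. Otherwise let $a_{k+1}=a_k$.

**Step 3.** Compute
$$\tilde\xi_k=x_k+M_k(x_{k+1}-x_k),\qquad\xi_{k+1}=(1-\gamma_k)\tilde\xi_k+\gamma_ka_{k+1}.$$
Increase $k$ by one and return to Step 1.

Let $u_2,u_3,\dots$ be the successive values of $T$ computed by the algorithm, with $y_k^+$ computed before $y_k^-$.

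**Lemma 3.2.** *The sequence $\{u_n\}$ has the form (1.5). The coefficients depend only on the parameters above and are bounded by an absolute constant. Setting (I) uses at most $4$ inertial terms. Setting (II) uses at most $4\ell_k^3$ terms during round $k$.*

*Proof.* Eliminating $\xi_{k+1}$ gives
$$v_{k+1}=x_{k+1}+\frac{(1-\gamma_k)(M_k-1)(x_{k+1}-x_k)+\gamma_k(a_{k+1}-x_{k+1})}{M_{k+1}}.\tag{3.2}$$
In (I), $z_k^\pm$ is therefore an affine combination of $y_{k-1}^\pm$ and $y_{k-2}^\pm$, with $u_1$ standing in during the first two rounds. These points are among the last five iterates.

In (II), $x_k$ drops out of (3.2). Every argument of $T$ is then an affine combination of iterates from the current block and the preceding one, or of $u_1$ in the first block. These two blocks contain at most $2\ell_k$ rounds, each with at most $2\ell_k^2$ evaluations of $T$.

The absolute values of the weights in $a_{k+1}$ sum to at most $1/\eta_k$. Since $\gamma_k\le2\eta_k$ and $\eta_{k+1}\le\eta_k$, the corresponding sums for all arguments of $T$ are bounded. Finally, an affine combination $\sum_{i=0}^bc_iu_{n-i}$ equals $z_n$ in (1.5) with $\theta_{i,n}=-\sum_{l\ge i}c_l$. □

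**Remark 3.1.** In (I), the vector $(\theta_{1,n},\dots,\theta_{4,n})$ tends to $(-\frac12,1,\frac12,0)$ for odd $n$ and to $(-1,\frac12,1,\frac12)$ for even $n$. The point $a_k$ is rebuilt from the last two iterates in every round.

**Theorem 3.1.** *There are bounded coefficients $\theta_{i,n}$, $1\le i\le4$, with the following property. For every descent operator $T$ for a function $\Phi$ and every starting point, the sequence (1.5) converges strongly to a minimizer of $\Phi$, and*
$$\Phi(u_n)-\min\Phi=o(n^{-2}).$$
*In particular, this holds for the forward-backward operator (1.3) of every solvable problem (1.2), with $0<\alpha\le1/L$ and $\Phi=\alpha(f+g)$.*

**Theorem 3.2.** *Let $b_n\to\infty$. There are bounded coefficients $\theta_{i,n}$, $1\le i\le b_n$, depending only on $\{b_n\}$, with the following property. For every solvable problem (1.1), every $\alpha\in(0,1/L)$ and every starting point, the sequence (1.5) with Tseng's operator (1.4) converges strongly to a point of $\Omega$.*

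*Proof of Theorems 3.1 and 3.2.* For Theorem 3.1 we use setting (I). For Theorem 3.2, choose $n_0$ with $b_n\ge4$ for $n\ge n_0$. Take zero coefficients before $n_0$, and start Algorithm 3.1 at $u_{n_0}$ in setting (II). Let $\lambda_j$ grow so slowly that $4\lambda_j^3\le b_n$ for all $n\ge\max\{n_0,2^j\}$. By Lemma 3.2, it remains to analyse Algorithm 3.1.

Fix $x^*\in\Omega$. All estimates below are for sufficiently large $k$, and $C$ denotes constants independent of the indices. Within one round we often omit the index $k$.

**Step 1. Basic inequalities.** Put
$$h^\pm=z^\pm-y^\pm,\qquad m=\tfrac12(h^++h^-),\qquad d=\tfrac12(h^+-h^-),\qquad e=v-x_k,$$
$$S^\pm=\langle h^\pm,z^\pm-x^*\rangle,\qquad S=\tfrac12(S^++S^-),\qquad N=\eta\langle d,v-a\rangle,\qquad P=N+\eta S.$$
Then
$$x_{k+1}=v-m,\qquad\tilde\xi=\xi-Mm,\qquad\tilde a=a+d/\eta-m,$$
$$\langle m,v-x^*\rangle=S-N,\qquad\langle d,v-x^*\rangle+\eta\langle m,v-a\rangle=\tfrac12(S^+-S^-).\tag{3.3}$$
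We claim that
$$S^\pm\ge0,\qquad\|m\|^2+\|d\|^2\le\tfrac43S,\qquad\|d\|^2\le\tfrac43P.\tag{3.4}$$
Note that $4N=\langle h^+-h^-,z^+-z^-\rangle$. In (I), (3.4) follows from (2.2), which also gives $N\ge0$. In (II), Lemma 3.1(i) with $p=x^*$ gives $S^\pm\ge\frac34\|h^\pm\|^2$. Lemma 3.1(ii) then gives $N\ge\frac34\|d\|^2-CS/\ell_k$, and $\ell_k\eta_k\to\infty$. This proves (3.4).

Define $p_k=x_{k+1}$ in (I). In (II), define $p_k=\frac12(\bar w_k^++\bar w_k^-)$, where $\bar w_k^\pm$ is the point $\bar w$ generated from $z_k^\pm$. In both settings,
$$\|p_k-v_k\|^2\le CS_k.\tag{3.5}$$

**Step 2. The drift of $a_k$.** Write $a-x^*=(v-x^*)-(v-a)$. By (3.3) and (3.4),
$$2\langle d/\eta-m,a-x^*\rangle=\frac{S^+-S^-}\eta-\frac{2N}{\eta^2}-2S+2N\le\frac{4S}\eta-\frac{2P}{\eta^2}-2S+2P,$$
$$\|d/\eta-m\|^2\le\frac43\Big(\frac P{\eta^2}+\frac S\eta+S\Big).$$
Since $\eta\to0$, adding these gives
$$\|\tilde a-x^*\|^2\le\|a-x^*\|^2+\frac{6S}\eta-\frac P{2\eta^2}.$$
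Put $R_k=\|a_k-x^*\|^2$. We have $1/(\ell\eta)=\varepsilon M$ and $1/(\ell\eta^2)=M/\varepsilon$. Averaging over a block $\{k,\dots,k'-1\}$ and using convexity, we obtain
$$R_{k'}\le R_k+\sum_{l=k}^{k'-1}\Big(6\varepsilon_lM_lS_l-\frac{M_lP_l}{2\varepsilon_l}\Big).\tag{3.6}$$

**Step 3. An energy inequality.** In (I), let
$$H_k=\tfrac12\big(\Phi(y_{k-1}^+)+\Phi(y_{k-1}^-)\big)-\min\Phi.$$
In (II), let $H_k=0$. Put $c_k=2(M_k-1)(2M_k-1)$ and $r=\tilde\xi-x_{k+1}=(M-1)(e-m)$, and define
$$E_k=\|\xi_k-x^*\|^2+\|\xi_k-x_k\|^2+c_kH_k,$$
$$\tilde E=\|\tilde\xi-x^*\|^2+\|r\|^2+c_{k+1}H_{k+1},\qquad D=\tfrac13M(S+\|e\|^2).$$
Since $\xi=v+(M-1)e$, expansion gives
$$\begin{aligned}\|\tilde\xi-x^*\|^2+\|r\|^2={}&\|\xi-x^*\|^2+(M-1)^2\|e\|^2\\&-M(2S-2N-\|m\|^2)-\tfrac12c_k\big(2\langle m,e\rangle-\|m\|^2\big).\end{aligned}\tag{3.7}$$

In (II), $c_k=0$. In (I), $y_{k-1}^\pm=x_k\pm\eta_{k-1}(x_k-a_k)$, so
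$$z_k^\pm-y_{k-1}^\pm=e\pm\big(\eta_{k-1}e-(\eta_{k-1}-\eta_k)(v-a)\big).\tag{3.8}$$
Apply (2.3) with $z=z_k^\pm$ and $p=y_{k-1}^\pm$, add the two inequalities, and use $N\ge0$. This gives
$$\begin{aligned}2(H_{k+1}-H_k)&\le2\langle m,e\rangle+2\eta_{k-1}\langle d,e\rangle-\|m\|^2-\|d\|^2\\&\le2\langle m,e\rangle-\|m\|^2+\eta_{k-1}^2\|e\|^2.\end{aligned}$$
Taking $p=x^*$ in (2.3) gives $H_{k+1}\le S_k$. Also $c_{k+1}-c_k\le M_k/3$ and $M_k\eta_{k-1}^2\to0$.

Now $\|\xi_k-x_k\|=M\|e\|$, $(M-1)^2\le M^2-M$ and $2S-\|m\|^2\ge\frac23S$. Hence (3.7) yields, in both settings,
$$\tilde E\le E_k-D+2MP.\tag{3.9}$$
By (3.4), (3.5) and the identity $\tilde\xi+r-p_k=2r-m+v-p_k$,
$$\|r\|^2+c_{k+1}H_{k+1}+\|\tilde\xi+r-p_k\|^2\le CMD.\tag{3.10}$$

Step 3 of the algorithm adds $\gamma(a_{k+1}-\tilde\xi)$ to both $\tilde\xi$ and $r$. For $\gamma\le\frac18$, Young's inequality gives
$$\begin{aligned}E_{k+1}&=\tilde E+2\gamma\langle a_{k+1}-\tilde\xi,\tilde\xi-x^*+r\rangle+2\gamma^2\|a_{k+1}-\tilde\xi\|^2\\&\le\tilde E-\gamma\|\tilde\xi-x^*\|^2+2\gamma\|r\|^2+2\gamma\langle a_{k+1}-x^*,\tilde\xi+r-x^*\rangle+4\gamma^2R_{k+1}.\end{aligned}$$
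By (3.10), the first three terms in the last line total at most $(1-\gamma)\tilde E+C\gamma MD$. Replacing $\tilde\xi+r$ by $p_k$ in the inner product costs at most $D/4+CM\gamma^2R_{k+1}$. Using (3.9) and $M\gamma\to0$, we get
$$E_{k+1}\le(1-\gamma)E_k-\tfrac12D+2MP+2\gamma\langle a_{k+1}-x^*,p_k-x^*\rangle+CM\gamma^2R_{k+1}.\tag{3.11}$$
Since $\|p_k-x^*\|\le\sqrt{2E_k}+C\sqrt S$, it follows that
$$E_{k+1}\le(1-\tfrac12\gamma)E_k-\tfrac14D+2MP+C\gamma R_{k+1}.\tag{3.12}$$

**Step 4. Boundedness.** Put $V_k=R_k+144\varepsilon_kE_k$. On a block $\{k,\dots,k'-1\}$, each $R_{l+1}$ equals $R_k$ or $R_{k'}$. Since $M_lS_l\le3D_l$ and $\varepsilon_l\downarrow0$, inequalities (3.6) and (3.12) give
$$V_{k'}+\sum_{l=k}^{k'-1}(18\varepsilon_lD_l+M_lP_l)\le V_k+C(V_k+V_{k'})\sum_{l=k}^{k'-1}\varepsilon_l\gamma_l.$$
Because $\sum\varepsilon_l\gamma_l<\infty$, the values of $V$ at the beginnings of blocks are bounded. Thus $\{a_k\}$ is bounded, and
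$$\sum_k\varepsilon_kM_kS_k<\infty,\qquad\sum_kM_kP_k<\infty.\tag{3.13}$$
Now (3.12) gives $E_{k+1}\le\max\{E_k,C\}+2M_kP_k$, so $\{E_k\}$ is bounded. Summing (3.12) over $I_j$ gives
$$\sum_{k\in I_j}M_kS_k\le C.\tag{3.14}$$
In particular, $\xi_k$, $\tilde\xi_k$, $v_k$, $z_k^\pm$ and $p_k$ are bounded.

We also record that
$$\sum_l\varepsilon_l(1+\eta_l)M_lm_l\quad\text{converges in norm}.\tag{3.15}$$
Indeed, $M_lm_l=(\xi_l-\xi_{l+1})+\gamma_l(a_{l+1}-\tilde\xi_l)$. Summation by parts handles the first term, and (3.1) handles the second.

**Step 5. Averages of $p_k$.** We prove two facts.

(a) For all large $l<2^{j+1}$ and every interval $I\subset I_j$,
$$\sum_{k\in I}\langle h_l^+,p_k-x^*\rangle\le2|I|S_l+C/M_{2^j}.$$

(b) If $I(j)\subset I_j$ are intervals with $|I(j)|\to\infty$ along a subsequence, then every weak cluster point of the corresponding means of $p_k$ lies in $\Omega$.

In (I), apply (2.3) with $z=z_l^+$ and $p=y_k^\pm$. This gives $\langle h_l^+,p_k-z_l^+\rangle\le H_{k+1}\le S_k$. Since $S_l^+\le2S_l$, (a) follows from (3.14). Also $\Phi(p_k)-\min\Phi\le S_k$, so (b) follows from (3.14) and convexity.

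In (II), let $q\in\mathcal Aw$, and let $\Lambda_j$ be the value of $\Lambda$ on $I_j$. Monotonicity and Lemma 3.1(i) give
$$\Lambda_j\langle q,\bar w_k^\pm-w\rangle\le\langle h_k^\pm,z_k^\pm-w\rangle.$$
Average over the two signs, and use $v_k=\xi_k$ and $\tilde\xi_k=\xi_k-m_k$. Then
$$2\Lambda_j\langle q,p_k-w\rangle\le\|\xi_k-w\|^2-\|\tilde\xi_k-w\|^2+\|m_k\|^2+2P_k.$$
Since $\|\xi_{k+1}-\tilde\xi_k\|\le C\gamma_k$, summation together with (3.13) and (3.14) yields
$$\Lambda_j\sum_{k\in I}\langle q,p_k-w\rangle\le C(1+\|w\|^2).\tag{3.16}$$
A weak cluster point $y$ as in (b) therefore satisfies $\langle q,y-w\rangle\le0$ on the whole graph of $\mathcal A$. By maximality, $y\in\Omega$.

For (a), apply (3.16) to the pairs $(w^i,q^i)$ generated from $z_l^+$. The points $w^i$ are uniformly bounded by Lemma 3.1(iii). Multiply by $\omega_i$ and sum. The weights total at most $2\Lambda_j$, and $\sum_i\omega_i\langle q^i,w^i-x^*\rangle\le S_l^+$ by Lemma 3.1(i). This proves (a).

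**Step 6. The drift is harmless.** Let $a_\infty$ be a weak cluster point of $\{a_k\}$. Steps 1–5 hold for every $x^*\in\Omega$, and we now take $x^*=P_\Omega a_\infty$. Define
$$\sigma_j=\max_I\ 2^{-j}\sum_{k\in I}\langle a_{k+1}-x^*,p_k-x^*\rangle,$$
where $I$ ranges over the subintervals of $I_j$, including the empty one. We claim that $\sigma_j\to0$.

Suppose that $\sigma_j\ge\sigma>0$ along a subsequence, and let $I(j)$ attain the maximum. The summands are bounded, so $|I(j)|\to\infty$. By (b), after passing to a further subsequence, the means of $p_k$ over $I(j)$ converge weakly to some $y\in\Omega$.

Fix a large index $i$ that begins a block. For $k\ge i$, let $k^*\le k$ be the last index that ends a block. Since $(d/\eta-m)/\ell=\varepsilon M(h^+-(1+\eta)m)$,
$$a_{k+1}=a_i+\sum_{l=i}^{k^*}\varepsilon_lM_lh_l^+-\sum_{l=i}^{k^*}\varepsilon_l(1+\eta_l)M_lm_l.$$
By (3.15), the last sum has norm at most some $\nu_i$, independent of $k$, with $\nu_i\to0$.

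Insert this formula into $\sigma_j$. For the middle sum, exchange the order of summation and apply (a) to the interval $\{k\in I(j):k^*\ge l\}$. Its contribution to $\sigma_j$ is at most
$$2\sum_{l\ge i}\varepsilon_lM_lS_l+C2^{-j}\sum_{l<2^{j+1}}\varepsilon_l.$$
The second term tends to $0$ as $j\to\infty$. Hence
$$\sigma\le\max\{0,\langle a_i-x^*,y-x^*\rangle\}+2\sum_{l\ge i}\varepsilon_lM_lS_l+C\nu_i.$$
Let $i\to\infty$ through beginnings of blocks with $a_i\rightharpoonup a_\infty$. We have $\langle a_\infty-x^*,y-x^*\rangle\le0$, so (3.13) gives $\sigma\le0$. This contradiction proves the claim.

**Step 7. Conclusion.** Put
$$\pi_j=\sum_{k\in I_j}(2M_kP_k+CM_k\gamma_k^2R_{k+1}).$$
By (3.1) and (3.13), $\sum\pi_j<\infty$. For $2^j\le k\le k'\le2^{j+1}$, summing (3.11) gives
$$E_{k'}+\sum_{l=k}^{k'-1}\gamma_lE_l\le E_k+2s_j\sigma_j+\pi_j.\tag{3.17}$$
In particular, $E_l\ge E_{2^{j+1}}-2s_j\sigma_j-\pi_j$ for every $l\in I_j$. Insert this into (3.17) with $k=2^j$ and $k'=2^{j+1}$:
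$$(1+s_j)E_{2^{j+1}}\le E_{2^j}+4s_j\sigma_j+2\pi_j.$$
Lemma 2.3 with $t_j=s_j/(1+s_j)$ gives $E_{2^j}\to0$. Then (3.17) gives $E_k\to0$.

Thus $v_k\to x^*$, and $z_k^\pm\to x^*$ because $\eta_k\to0$. Every iterate computed in round $k$ lies within $\max_\pm\|z_k^\pm-x^*\|$ of $x^*$, by (2.2) in (I) and by Lemma 3.1(iii) in (II). Hence $u_n\to x^*$ strongly.

Finally, in (I), $c_kH_k\le E_k\to0$ and $c_k\sim k^2/144$. Since $u_{2k}=y_k^+$ and $u_{2k+1}=y_k^-$, this gives $\Phi(u_n)-\min\Phi=o(n^{-2})$. □

**Remark 3.2.** In Theorem 3.2, $L$ need not be known. Fix $\mu\in(0,1)$, and halve $\alpha$ after every step at which
$$\alpha\|\mathcal Fz_n-\mathcal Fw(z_n)\|>\mu\|z_n-w(z_n)\|.$$
This happens only finitely often. The proof concerns only late rounds, and it needs (2.1) only at the points visited, so it applies unchanged.

The next result shows that our coefficients could not have been summable, as they are in [15].

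**Proposition 3.1.** *Let $b_n=b$ be fixed, let $\alpha>0$, and suppose that $\Theta_n=\sum_i|\theta_{i,n}|$ is summable. There are a solvable problem (1.2) on $\ell^2$ with $f=0$, and starting points, for which (1.5) does not converge strongly.*

*Proof.* For $f=0$, both (1.3) and (1.4) equal $T=\operatorname{prox}_{\alpha g}$. By Güler [13], there are $g$ and $y_0$ such that $y_n=T^ny_0$ converges weakly, but not strongly, to a minimizer $x^*$. Choose $\delta\in(0,1)$ with $\limsup_{n,m\to\infty}\|y_n-y_m\|>3\delta$. Put $\rho=2(\|y_0-x^*\|+1)$, and choose $n_0$ with $\sum_{n\ge n_0}\Theta_n\le\delta/(4\rho)$.

Take all starting points equal to $y_N$. Since $T$ is nonexpansive and $\|Ty_N-y_N\|\to0$, for large $N$ we have $\|u_n-y_N\|\le\delta/2$ for all $n\le n_0$. At each later step, $\max_{i\le n}\|u_i-x^*\|$ grows by a factor of at most $1+2\Theta_n$, so it stays below $\rho$. Hence $\|u_{n+1}-Tu_n\|\le2\rho\Theta_n$ for $n\ge n_0$, and $\|u_{n_0+i}-y_{N+i}\|\le\delta$ for all $i\ge0$. Therefore $\{u_n\}$ is not Cauchy. □

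**Our Contributions.** The pull towards an anchor is Halpern's idea, and the energy in Step 3 follows the usual analysis of Nesterov's method. What is new is the reconstruction of the anchor from recent values of $T$, and the control of its drift in Steps 2, 4 and 6.

## 4. APPLICATION TO IMAGE RECOVERY

Image deblurring leads to the model
$$\min_{u\in\mathcal H}\ \tfrac12\|\mathcal Du-\mathfrak b\|^2+g(u),\tag{4.1}$$
where $\mathcal D$ is a bounded linear blur operator, $\mathfrak b$ is the observed image, and $g$ is a convex regularizer. In a function space, strong convergence says that the reconstruction error tends to zero in norm. For quadratic $f$, as in (4.1), four inertial terms also suffice for Tseng's operator.

**Corollary 4.1.** *Suppose that (1.2) is solvable, $f$ is quadratic, and $0<\alpha<1/L$. With the coefficients of Theorem 3.1, the forward-backward-forward iterates (1.5) converge strongly to a minimizer. Moreover, $w_n=w(z_n)$ satisfies*
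$$(f+g)(w_n)-\min(f+g)=o(n^{-2}).$$

*Proof.* Let $B=\nabla^2f$. Consider the forward-backward envelope [21], scaled by $\alpha$:
$$\Phi(z)=\min_w\Big\{\alpha\big(f(z)+\langle\nabla f(z),w-z\rangle+g(w)\big)+\tfrac12\|w-z\|^2\Big\}.$$
The gradient formula for the Moreau envelope gives
$$\nabla\Phi(z)=(I-\alpha B)(z-w(z))=z-Tz=:Qz.$$
We have $Qz\in\mathcal Aw(z)$ and $0\preceq I-\alpha B\preceq I$. Hence, with $t=(z-w(z))-(p-w(p))$,
$$\langle Qz-Qp,z-p\rangle\ge\langle(I-\alpha B)t,t\rangle\ge\|Qz-Qp\|^2.$$
So $\Phi$ is convex with a $1$-Lipschitz gradient, and its minimizers form $\Omega$. The descent lemma and convexity give (2.3). Thus $T$ is a descent operator for $\Phi$, and Theorem 3.1 applies.

Since $E_k\to0$, we have $\|e_k\|=o(1/k)$. Also $\eta_{k-1}-\eta_k=O(k^{-5/3})$, so (3.8) gives $\|z_k^\pm-y_{k-1}^\pm\|=o(1/k)$. By smoothness,
$$\Phi(z_k^\pm)-\min\Phi\le2\big(\Phi(y_{k-1}^\pm)-\min\Phi\big)+\|z_k^\pm-y_{k-1}^\pm\|^2=o(k^{-2}).$$
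The claim follows because $\alpha(f+g)(w(z))\le\Phi(z)$, with equality on $\Omega$. □

## 5. CONCLUSIONS

Multi-inertial extrapolation can change the mode of convergence of a splitting algorithm. Four inertial terms make the constant-step forward-backward algorithm strongly convergent on every solvable problem (1.2), with objective gap $o(n^{-2})$. Any number of terms tending to infinity makes the forward-backward-forward algorithm strongly convergent on every solvable problem (1.1).

The results are theoretical, and they assume exact evaluations and an eventually constant step size. The limit is not claimed to be the projection of the starting point onto $\Omega$. We have not determined whether fewer than four terms suffice for (1.2), or whether a bounded number suffices for (1.1).
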